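# Robust Quickest Change Detection in Multi-Stream Non-Stationary Processes: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust optimality theorem of Hou, Bidkhori and Banerjee for quickest change detection (QCD) in non-stationary processes is revisited. It asserts that a cumulative sum rule that is optimal under a pair of least favorable laws is also robust optimal. A short proof is obtained by coupling the observations and comparing stopping times path by path. For a single stream, and for several streams with known pre-change laws, this gives the theorem in full, without its continuity assumption. For several streams with unknown pre-change laws, both the exact and the asymptotic assertions are shown to be false as stated. The same proof gives them under one added condition. Its asymptotic form follows from the standard conditions for asymptotic optimality, and it is necessary for Gaussian uncertainty classes when randomized rules are admitted.

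**Index Terms.** Change detection, Coupling, Least favorable laws, Multi-stream data, Robust optimality

## I. Introduction

In quickest change detection (QCD), the law of a sequence of observations changes at an unknown time $\nu$. A stopping rule should react soon after $\nu$ and should seldom stop before it. Suppose the observations are independent and identically distributed (i.i.d.) on either side of the change, with known densities. Then the cumulative sum (CUSUM) rule of Page [2] is optimal for Lorden's minimax criterion, both asymptotically [3] and exactly [4]. Asymptotic versions of this result hold for non-i.i.d. data [5], and for multi-stream data in which the change affects an unknown subset of the streams [6].

Hou, Bidkhori and Banerjee [1] let the densities in each stream be unknown and vary with time. The post-change densities may also depend on $\nu$. They build a CUSUM rule from a pair of least favorable laws (LFLs). Their main result states that if this rule is exactly or asymptotically optimal under the LFLs, then it is robust optimal in the same sense. This is Theorem III.4 of [1] for one stream and Theorem IV.2 of [1] for several.

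Our proof rests on one observation: raising the data can only bring the alarm forward. The argument also exposes a difficulty in the multi-stream case. Streams that the change does not affect continue to follow their unknown pre-change laws, and low values in those streams postpone the alarm. **We do not prove Theorem IV.2 of [1] in its printed generality, because in that generality it is false.**

The paper contains the following results.

1. We prove the single-stream theorem at full strength, without assuming continuous likelihood ratios (see Section III).
2. The same argument proves the multi-stream theorem under one added condition. The condition is automatic when the pre-change laws are known (see Section IV-C).
3. We verify the asymptotic form of the condition under the sufficient conditions for optimality given in [1], so the performance guarantees stated there remain valid. We also show that the condition is necessary for Gaussian classes (see Section IV-D).
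4. We give two-stream counterexamples to both parts of the printed theorem (see Section V).

The proofs of the first two results are Appendices A and B. They use no cited result and are independent of the last two.

### A. Related Works on Robust QCD and Coupling

Exact robust optimality for i.i.d. data is due to Unnikrishnan, Veeravalli and Meyn [7]. Time-varying laws are treated in [8], [9], [1], and a choice among experiments in [10]. We keep the strategy of [7], which is to show that the rule performs worst under the LFLs. In [9] and [1], this is done by encoding each event $\{\tau\le N\}$ through a continuous function of finitely many observations. A stochastic dominance lemma from [7] is then applied, a boundary case is treated separately, and the tail probabilities are summed. We need none of these steps.

The quantile coupling that replaces them is textbook material [11, Ch. 1], and it has been used for robust sequential tests in [12, Sec. V]. The simplification here comes from applying it to the stopping time itself, over the whole time axis.

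Several other ideas are borrowed. Comparing a multi-stream rule with the rule for the true subset is standard (see [6]). Appendix C uses the Shiryaev–Roberts martingale and the block argument of Lai [5]. The lower bound in Example 1 is an elementary case of the result of [4], and exact optimality of a one-sample rule for two alternatives at once appears in [13]. Finally, it is noted in [7] that an unknown pre-change law can increase the delay under the Bayesian criterion. Our counterexamples show a related effect under Lorden's criterion.

## II. A Classical QCD Model and Result

Let $\mathscr F_n$ be generated by the observations up to time $n$. We write $\mathsf P_\nu$ and $\mathsf E_\nu$ for a change at time $\nu$, with $\nu=\infty$ meaning no change. Stopping times take values in $\{1,2,\dots,\infty\}$. Lorden's problem is to minimize

$$
\mathrm{WADD}(\tau)=\sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathsf E_\nu\big[(\tau-\nu+1)^+\mid\mathscr F_{\nu-1}\big] \tag{1}
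$$

subject to $\mathsf E_\infty[\tau]\ge1/\alpha$, where $\alpha\in(0,1)$.

In this and later problems, a rule is *feasible* if it meets the constraint. A feasible rule is *exactly optimal* if its cost equals the infimum. It is *asymptotically optimal* if its cost is at most $1+o(1)$ times the infimum as $\alpha\to0$.

A *randomized* rule also observes an independent uniform variable at each time, which is then included in the filtration. Apart from Proposition IV.4, our results hold whether or not such rules are admitted.

The following classical result is used only in Example 2.

**Theorem II.1** (Lorden [3]). *Let the observations, which may be vectors, be independent with density $f$ before $\nu$ and $g$ from $\nu$ on. Suppose $I=\int g\log(g/f)\in(0,\infty)$. The CUSUM rule*

$$
\tau_c=\inf\Big\{n\ge1:\max_{1\le k\le n}\sum_{i=k}^n\log\frac{g(X_i)}{f(X_i)}\ge A\Big\}
$$

*satisfies $\mathsf E_\infty[\tau_c]\ge e^A$, and $\mathrm{WADD}(\tau_c)\le(1+o(1))A/I$ as $A\to\infty$. The infimum in Lorden's problem is $(1+o(1))|\log\alpha|/I$ as $\alpha\to0$.*

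## III. Robust Single-Stream QCD with Non-Stationary Laws

### A. Change Point Model and Notations

The observations are real and independent, with $X_n\sim f_n$ for $n<\nu$ and $X_n\sim g_{n,\nu}$ for $n\ge\nu$. The laws $F=\{f_n\}$ and $G=\{g_{n,\nu}\}$ are unknown. They range over all choices of $f_n\in\mathcal P^F_n$ and $g_{n,\nu}\in\mathcal P^G_{n,\nu}$ from known classes. Superscripts on $\mathsf P$, $\mathsf E$ and $\mathrm{WADD}$ indicate the laws in force.

As in [1, Sec. III-C], all densities are mutually absolutely continuous. Mass functions are allowed. We write $p\succ p'$ if $\mathsf P_{X\sim p}(X\ge t)\ge\mathsf P_{X\sim p'}(X\ge t)$ for every real $t$.

**Definition III.1** (Least favorable laws [1]). Laws $\bar F=\{\bar f_n\}$ and $\bar G=\{\bar g_{n,\nu}\}$ chosen from the classes are *LFLs* if

$$
\bar f_n\succ f_n\quad\text{for all }f_n\in\mathcal P^F_n,\qquad g_{n,\nu}\succ\bar g_{n,\nu}\quad\text{for all }g_{n,\nu}\in\mathcal P^G_{n,\nu}.
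$$

### B. Problem Formulation for a Single Stream

Denote the delay under the LFLs and the worst-case delay by

$$
J(\tau)=\mathrm{WADD}^{\bar F,\bar G}(\tau),\qquad R(\tau)=\sup_{F,G}\mathrm{WADD}^{F,G}(\tau).
$$

The problem under the LFLs and the robust problem have the respective values

$$
V=\inf\big\{J(\tau):\mathsf E^{\bar F}_\infty[\tau]\ge1/\alpha\big\},\qquad
V^*=\inf\big\{R(\tau):\inf_F\mathsf E^{F}_\infty[\tau]\ge1/\alpha\big\}. \tag{2}
$$

*Robust optimal* means optimal for the second problem. That problem has the larger cost and the stronger constraint, so $V\le V^*$.

### C. Robust Algorithm and Its Optimality

Let $\ell_{i,k}=\log(\bar g_{i,k}/\bar f_i)$, a real function on the common support of the densities. For real thresholds $A_{n,\alpha}$, the rule of [1] is

$$
\tau_{ss}=\inf\Big\{n\ge1:\max_{1\le k\le n}\sum_{i=k}^n\ell_{i,k}(X_i)\ge A_{n,\alpha}\Big\}. \tag{3}
$$

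**Theorem III.2.** *Assume that:*

- *(a) $(\bar F,\bar G)$ is a pair of LFLs;*
- *(b) $\mathsf E^{\bar F}_\infty[\tau_{ss}]\ge1/\alpha$;*
- *(c) every $\ell_{i,k}$ is nondecreasing.*

*Then $\tau_{ss}$ is feasible for the robust problem, and*

$$
V\le V^*\le R(\tau_{ss})\le J(\tau_{ss}). \tag{4}
$$

*In particular:*

1. *If $\tau_{ss}$ is exactly optimal under the LFLs, it is exactly robust optimal.*
2. *If $\tau_{ss}$ is asymptotically optimal under the LFLs, it is asymptotically robust optimal.*

*Proof.* See Appendix A. ∎

This contains Theorem III.4 of [1], which also assumes equality in (b) and continuity in (c).

## IV. Robust Multi-Stream QCD with Non-Stationary Laws

### A. Multi-Stream Model and Problem Formulation

There are now finitely many independent streams $\{X_{\theta,n}\}$, $\theta\in\Theta$. Each follows the model of Section III-A with its own classes. The symbols $F,G,\bar F,\bar G$ collect the laws of all streams.

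The change occurs at time $\nu$ in the streams of an unknown set $B$, which belongs to a known family $\mathcal B$. A stream $\theta\notin B$ has density $f_{\theta,n}$ at every time $n$. For each $B\in\mathcal B$, put

$$
J_B(\tau)=\mathrm{WADD}^{\bar F,\bar G,B}(\tau),\qquad R_B(\tau)=\sup_{F,G}\mathrm{WADD}^{F,G,B}(\tau),
$$

and define $V_B\le V_B^*$ as in (2). Since $\mathcal B$ is finite, optimality uniformly over $\mathcal B$ is the same as optimality for every $B\in\mathcal B$.

### B. Robust Algorithm for Multiple Streams

Let $\ell_{\theta,i,k}=\log(\bar g_{\theta,i,k}/\bar f_{\theta,i})$. The rule of [1] is

$$
\tau_{ms}=\inf\Big\{n\ge1:\max_{1\le k\le n}\ \max_{C\in\mathcal B}S^C_{k,n}\ge A_{n,\alpha}\Big\},\qquad
S^C_{k,n}=\sum_{\theta\in C}\sum_{i=k}^n\ell_{\theta,i,k}(X_{\theta,i}). \tag{5}
$$

Call a stream *uncertain* if one of its pre-change classes has more than one member. Let $H_B$ be the set of uncertain streams outside $B$. Define $\tau_B$ by (5), with the same thresholds, but maximize only over those $C\in\mathcal B$ that are disjoint from $H_B$. The set $B$ is one of these, and $\tau_{ms}\le\tau_B$ on every path. The rule $\tau_B$ is used only in the analysis.

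### C. Robust Optimality for Multiple Streams

**Theorem IV.1.** *Assume that:*

- *(a) $(\bar F,\bar G)$ is a pair of LFLs in every stream;*
- *(b) $\mathsf E^{\bar F}_\infty[\tau_{ms}]\ge1/\alpha$;*
- *(c) every $\ell_{\theta,i,k}$ is nondecreasing.*

*Then $\tau_{ms}$ is feasible for the robust problem, and for every $B\in\mathcal B$,*

$$
V_B\le V^*_B\le R_B(\tau_{ms})\le J_B(\tau_B). \tag{6}
$$

*In particular, for every $B\in\mathcal B$:*

1. *If $\tau_{ms}$ is exactly optimal under the LFLs, it is exactly robust optimal provided that*
$$J_B(\tau_B)=J_B(\tau_{ms}). \tag{d}$$
2. *If $\tau_{ms}$ is asymptotically optimal under the LFLs, it is asymptotically robust optimal provided that*
$$J_B(\tau_B)\le(1+o(1))J_B(\tau_{ms}). \tag{d'}$$

*Proof.* See Appendix B. ∎

Conditions (d) and (d′) say that, under the LFLs, the rule does not owe its speed to uncertain streams in which nothing has changed.

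Theorem IV.2 of [1] assumes equality in (b), continuity in (c), and optimality under the LFLs for all $B$. It asserts the two conclusions without (d) or (d′). Its proof uses an equality, labeled (2b), which says that the conditional delay given $\mathscr F_{\nu-1}$ does not depend on $F$. This is true for one stream. It fails in general, because $F$ also governs the future of the streams outside $B$.

**Corollary IV.2.** *If the pre-change laws are known, or if $\mathcal B$ has one member, then both parts of Theorem IV.2 of [1] hold as stated, even without continuity.*

*Proof.* In either case $\tau_B=\tau_{ms}$ for every $B\in\mathcal B$. ∎

### D. On the Additional Condition

With unknown pre-change laws, (d′) follows from the usual conditions for asymptotic optimality.

**Corollary IV.3.** *Assume (a) and (c). Let the threshold be constant in time, and either equal to $\log(|\mathcal B|/\alpha)$ or such that $\mathsf E^{\bar F}_\infty[\tau_{ms}]=1/\alpha$. Suppose that $I_B>0$ and that, for every $\delta>0$,*

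$$
\varepsilon_m:=\sup_{k\ge\nu\ge1}\mathsf P^{\bar F,\bar G,B}_\nu\big(S^B_{k,k+m}\le m(I_B-\delta)\big)\longrightarrow0\qquad(m\to\infty). \tag{7}
$$

*Then $\tau_{ms}$ is feasible for the robust problem, and*

$$
R_B(\tau_{ms})\le(1+o(1))\,|\log\alpha|/I_B.
$$

*If also $V_B\ge(1+o(1))|\log\alpha|/I_B$, then (d′) holds and $\tau_{ms}$ is asymptotically robust optimal for $B$.*

*Proof.* See Appendix C. ∎

The lower bound on $V_B$ is the conclusion of part 1 of Theorem IV.3 of [1], and (7) is the hypothesis of its part 3. The sum there is printed over $\Theta$ rather than $B$. That version implies (7), by Markov's inequality for the likelihood ratio of the unaffected streams. Thus Corollary IV.4 of [1] is correct.

For the Gaussian classes of [1, Example 1], the added condition cannot be weakened.

**Proposition IV.4.** *Assume (a)–(c), and admit randomized rules. Suppose that each uncertain stream has pre-change classes $\{\mathcal N(m,1):m\le\bar m_{\theta,n}\}$ and post-change LFL $\mathcal N(\bar\mu_{\theta,n,\nu},1)$, with $\bar\mu_{\theta,n,\nu}>\bar m_{\theta,n}$. Then*

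$$
V_B^*\le J_B(\tau_{ms})\le J_B(\tau_B)=R_B(\tau_{ms}).
$$

*Hence exact robust optimality of $\tau_{ms}$ implies (d), and asymptotic robust optimality implies (d′).*

*Proof.* See Appendix D. ∎

## V. Counterexamples with Unknown Pre-Change Laws

In both examples, $\Theta=\{1,2\}$ and $\mathcal B=\{\{1\},\{2\}\}$. The threshold is constant in time, (b) holds with equality, and the likelihood ratios are continuous and strictly increasing. Every post-change density differs from every pre-change density. So the assumptions of Theorem IV.2 of [1] are met.

### A. Failure of Exact Robust Optimality

**Example 1** (Poisson streams). Fix any $\alpha\in(0,1)$. Define $\gamma$ by $e^{-2\gamma}=1-\alpha$, and take $\lambda>\gamma$. In both streams, let the pre-change classes be $\{\mathrm{Pois}(s):0<s\le\gamma\}$ and the post-change classes be $\{\mathrm{Pois}(s):s\ge\lambda\}$. The LFLs are $\mathrm{Pois}(\gamma)$ and $\mathrm{Pois}(\lambda)$, and

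$$
\ell(x)=x\log(\lambda/\gamma)-(\lambda-\gamma).
$$

Take the threshold $\ell(1)$. Since $\ell(0)<\min\{0,\ell(1)\}$, the rule $\tau_{ms}$ stops at the first nonzero count in either stream. Therefore, for both sets $B$,

$$
\mathsf E^{\bar F}_\infty[\tau_{ms}]=\frac1\alpha,\qquad J_B(\tau_{ms})=\frac1{1-e^{-\lambda-\gamma}}.
$$

*The rule is exactly optimal under the LFLs for both sets $B$.* Work under the LFLs, and let $\sigma$ be a bounded stopping time. Put

$$
r=e^{\gamma-\lambda},\qquad a_n=\mathsf P_\infty(\sigma\ge n),\qquad b_n=\sum_{j\ge0}r^ja_{n+j},\qquad L=\mathsf E_\infty[\sigma].
$$

Each post-change time contributes a factor of at least $r$ to the likelihood ratio, and $\{\sigma\ge\nu+j\}\in\mathscr F_{\nu+j-1}$. Hence

$$
b_\nu\le\sum_{j\ge0}\mathsf P_\nu(\sigma\ge\nu+j)=\mathsf E_\nu[(\sigma-\nu+1)^+]\le J_B(\sigma)\,a_\nu .
$$

Summing the identity $a_\nu=b_\nu-rb_{\nu+1}$ gives

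$$
L=rb_1+(1-r)\sum_{\nu\ge1}b_\nu\le J_B(\sigma)\big(r+(1-r)L\big).
$$

Thus $J_B(\sigma)\ge1/(1-r+r/L)$. For any $\tau$ with $\mathsf E_\infty[\tau]\ge1/\alpha$, apply this to $\sigma=\min(\tau,N)$ and let $N\to\infty$. We obtain

$$
J_B(\tau)\ge\frac1{1-r(1-\alpha)}=\frac1{1-e^{-\lambda-\gamma}}=J_B(\tau_{ms}).
$$

*The rule is not robust optimal for $B=\{1\}$.* Let stream 1 have post-change mean $\lambda$, and let stream 2 have mean $s$. The delay is then $1/(1-e^{-\lambda-s})$. Letting $s\downarrow0$ gives $R_{\{1\}}(\tau_{ms})\ge1/(1-e^{-\lambda})$.

Now let $\sigma_N$ stop at the first nonzero count in stream 1, or at time $N$ if that comes earlier. Since $1/(1-e^{-\gamma})>1/\alpha$, for large $N$ we have

$$
\inf_F\mathsf E^F_\infty[\sigma_N]=\sum_{j=0}^{N-1}e^{-j\gamma}\ge\frac1\alpha,\qquad
R_{\{1\}}(\sigma_N)\le\sum_{j=0}^{N-1}e^{-j\lambda}<\frac1{1-e^{-\lambda}}.
$$

So $\sigma_N$ is feasible and strictly better than $\tau_{ms}$. This refutes part 1 of Theorem IV.2 of [1].

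### B. Failure of Asymptotic Robust Optimality

**Example 2** (Exponential streams). Let $\mathrm{Exp}(s)$ have density $se^{-sx}$ on $x\ge0$.

- Stream 1 has known laws: $\mathrm{Exp}(1)$ before the change, and $\mathrm{Exp}(\rho_n)$ at time $n\ge\nu$, where $\rho_n=\exp(-2^{-n})$.
- Stream 2 has pre-change classes $\{\mathrm{Exp}(s):s\ge1\}$, with LFL $\mathrm{Exp}(1)$, and known post-change law $\mathrm{Exp}(1/2)$.

The log-likelihood ratios are

$$
\ell_{1,n}(x)=(1-\rho_n)x-2^{-n}\in[-2^{-n},\,2^{-n}x],\qquad \ell_2(x)=x/2-\log2 . \tag{8}
$$

For a threshold $A>0$, we have $\tau_{ms}=\min(T_1,T_2)$, where $T_\theta$ is the CUSUM rule of stream $\theta$. The times $T_1$ and $T_2$ are independent. The statistic of stream 1 never exceeds $\sum_n2^{-n}X_{1,n}$, whose mean is at most $2$ under every law of the model. So under every such law,

$$
\mathsf P(T_1=\infty)\ge1-2/A. \tag{9}
$$

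As a function of $A$, the mean $\mathsf E^{\bar F}_\infty[\tau_{ms}]$ increases to infinity. It is finite, because one large observation in stream 2 causes an alarm. It is continuous by dominated convergence, because the sums in (5) have no atoms. For small $\alpha$ we may therefore choose $A$ with $\mathsf E^{\bar F}_\infty[\tau_{ms}]=1/\alpha$, and then $A\to\infty$ as $\alpha\to0$. With $L=\mathsf E^{\bar F}_\infty[T_2]$, inequality (9) gives $1/\alpha\ge(1-2/A)L$. Hence

$$
L\le(1+o(1))/\alpha. \tag{10}
$$

*The rule is asymptotically optimal under the LFLs for $B=\{2\}$.* Here the pairs $(X_{1,n},X_{2,n})$ are i.i.d. on either side of the change, with $I=1-\log2$. Theorem II.1 and (10) give $A\le\log L\le|\log\alpha|+o(1)$. Using Theorem II.1 again,

$$
J_{\{2\}}(\tau_{ms})\le J_{\{2\}}(T_2)\le(1+o(1))|\log\alpha|/I=(1+o(1))V_{\{2\}}.
$$

*The rule is asymptotically optimal under the LFLs for $B=\{1\}$.* It stops no later than the CUSUM rule of stream 2 started afresh at $\nu$. Hence $J_{\{1\}}(\tau_{ms})\le L\le(1+o(1))/\alpha$.

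On the other hand, by (8) the likelihood ratio of $\mathsf P_\nu$ to $\mathsf P_\infty$ is at least $\exp(-2^{1-\nu})$ on every $\mathscr F_n$. So every feasible $\tau$ satisfies

$$
J_{\{1\}}(\tau)\ge\sum_{n\ge\nu}\mathsf P_\nu(\tau\ge n)\ge\exp(-2^{1-\nu})\,(1/\alpha-\nu+1).
$$

Taking $\nu=\lceil\alpha^{-1/2}\rceil$ gives $V_{\{1\}}\ge(1-o(1))/\alpha$.

*The rule is not asymptotically robust optimal for $B=\{1\}$.* Let stream 2 have constant rate $s$. Then $T_2$ is at least the first time that $X_{2,n}>2\log2$, and this time has mean $4^s$. By (9), with $\nu=1$,

$$
R_{\{1\}}(\tau_{ms})\ge(1-2/A)\,4^s\qquad\text{for every }s\ge1.
$$

Thus $R_{\{1\}}(\tau_{ms})=\infty$ for all small $\alpha$. The deterministic rule $\tau=\lceil1/\alpha\rceil$ is feasible and has finite worst-case delay. This refutes part 2 of Theorem IV.2 of [1].

## VI. Conclusion

Robust optimality of the CUSUM rule built from LFLs follows from the monotonicity of its stopping time and a single coupling. This proves the theorem of [1] in full for one stream, and for several streams with known pre-change laws. When an unaffected stream has an unknown pre-change law, the printed theorem can fail. Conditions (d) and (d′) restore it with the same proof, and the asymptotic guarantees that [1] derives from the standard sufficient conditions are unchanged.

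## Appendix

### A. Proof of Theorem III.2

For a density $p$ and $0<u<1$, let

$$
q_p(u)=\sup\{t:\mathsf P_{X\sim p}(X\ge t)\ge u\}.
$$

The tail probability is left-continuous, so $q_p(u)\ge t$ exactly when $u\le\mathsf P_{X\sim p}(X\ge t)$. Hence $q_p(U)\sim p$ for uniform $U$, and $p\succ p'$ implies $q_p\ge q_{p'}$.

Take independent uniform variables $U_n$. Under every law, generate the $n$th observation as $q_p(U_n)$, where $p$ is its density. Stochastically ordered observations are now ordered pointwise. By (c), raising the observations cannot lower any sum in (3). Thus, as a function of the whole data sequence,

$$
x\le y\ \text{ coordinatewise}\quad\Longrightarrow\quad\tau_{ss}(x)\ge\tau_{ss}(y). \tag{11}
$$

*1) Mean time to a false alarm.* With no change, the data under $F$ lie below the data under $\bar F$. By (11), $\mathsf E^F_\infty[\tau_{ss}]\ge\mathsf E^{\bar F}_\infty[\tau_{ss}]\ge1/\alpha$. So $\tau_{ss}$ is feasible, and $V^*\le R(\tau_{ss})$.

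*2) Detection delay.* Fix $F$, $G$ and $\nu$. Let $Y$ and $\bar Y$ be the data from time $\nu$ on under $G$ and $\bar G$. Then $Y\ge\bar Y$, so for every past $x=(x_1,\dots,x_{\nu-1})$,

$$
\mathsf E\big[(\tau_{ss}(x,Y)-\nu+1)^+\big]\le\mathsf E\big[(\tau_{ss}(x,\bar Y)-\nu+1)^+\big].
$$

By independence, the two sides are the conditional delays given the past $x$ under $(F,G)$ and $(\bar F,\bar G)$. The right side is at most $J(\tau_{ss})$ outside a set of pasts that is null under $\bar F$, and hence null under $F$. Therefore $R(\tau_{ss})\le J(\tau_{ss})$, which completes (4).

Optimality under the LFLs says that the two ends of (4) agree, exactly or up to a factor $1+o(1)$. The two middle terms then agree in the same sense. ∎

### B. Proof of Theorem IV.1

Use the same coupling, with one uniform variable for each pair $(\theta,n)$. By (c), both $\tau_{ms}$ and $\tau_B$ satisfy (11).

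*1) Mean time to a false alarm.* With no change, every stream under $F$ lies below the same stream under $\bar F$. So $\mathsf E^F_\infty[\tau_{ms}]\ge1/\alpha$, and $V_B^*\le R_B(\tau_{ms})$.

*2) Detection delay.* Let $Y$ and $\bar Y$ be the data from time $\nu$ on under $(F,G,B)$ and $(\bar F,\bar G,B)$. We have $Y\ge\bar Y$ in the streams of $B$, and $Y=\bar Y$ in the streams outside $B\cup H_B$. The rule $\tau_B$ does not read the streams of $H_B$. Hence, for every past $x$,

$$
\tau_{ms}(x,Y)\le\tau_B(x,Y)\le\tau_B(x,\bar Y).
$$

Apply $(\,\cdot-\nu+1)^+$ and take expectations. The left side becomes the conditional delay of $\tau_{ms}$ under $(F,G,B)$. The right side is at most $J_B(\tau_B)$ for almost every past under $\bar F$, and hence under $F$. This proves (6).

Under the assumptions of part 1, the two ends of (6) are equal. Under those of part 2, they agree up to a factor $1+o(1)$. ∎

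### C. Proof of Corollary IV.3

Let $A$ be the threshold, and put $M_n=\sum_{C\in\mathcal B}\sum_{k=1}^n\exp(S^C_{k,n})$. Under $\mathsf P^{\bar F}_\infty$, the process $M_n-|\mathcal B|n$ is a martingale with mean zero. Stopping it at $\min(\tau_{ms},N)$ gives

$$
|\mathcal B|\,\mathsf E^{\bar F}_\infty[\tau_{ms}]\ge e^A\,\mathsf P^{\bar F}_\infty(\tau_{ms}\le N).
$$

Letting $N\to\infty$ yields $\mathsf E^{\bar F}_\infty[\tau_{ms}]\ge e^A/|\mathcal B|$; this bound is trivial if $\tau_{ms}$ is infinite with positive probability. So both choices of threshold satisfy (b) and $A\le\log(|\mathcal B|/\alpha)$.

Fix $0<\delta<I_B$, and let $m=\lceil\log(|\mathcal B|/\alpha)/(I_B-\delta)\rceil$. Divide the times from $\nu$ on into blocks of length $m+1$. The sums $S^B$ over these blocks are independent of each other and of the past. By (7), each reaches $A$ with probability at least $1-\varepsilon_m$ under the LFLs. The rule $\tau_B$ stops by the end of the first block in which this happens. Hence

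$$
J_B(\tau_B)\le\frac{m+1}{1-\varepsilon_m}.
$$

Letting $\alpha\to0$ and then $\delta\to0$ gives $J_B(\tau_B)\le(1+o(1))|\log\alpha|/I_B$. The assertions now follow from Theorem IV.1 and $V_B\le J_B(\tau_{ms})$. ∎

### D. Proof of Proposition IV.4

Let $X$ have law $\mathsf P^{\bar F,\bar G,B}_\nu$. For $t=1,2,\dots$, obtain $X^t$ by subtracting $t$ from every observation in the streams of $H_B$. The law of $X^t$ belongs to the model, and $X^t$ generates the same filtration as $X$. Therefore

$$
\mathsf E\big[(\tau_{ms}(X^t)-\nu+1)^+\mid\mathscr F_{\nu-1}\big]\le R_B(\tau_{ms})\quad\text{almost surely}.
$$

As $t\to\infty$, each sum $S^C_{k,n}$ with $C\cap H_B\ne\emptyset$ decreases to $-\infty$, while the other sums stay fixed. So $\tau_{ms}(X^t)\uparrow\tau_B(X)$. Conditional monotone convergence gives $J_B(\tau_B)\le R_B(\tau_{ms})$, and (6) gives equality.

Next, let $\sigma$ be the randomized rule that replaces the streams of $H_B$ by independent simulations from $\bar F$ and then runs $\tau_{ms}$. Its input follows a model in which no stream outside $B$ is uncertain. Theorem IV.1, applied to that model, shows that $\sigma$ is feasible and that $R_B(\sigma)\le J_B(\tau_{ms})$. Thus $V_B^*\le J_B(\tau_{ms})$. The remaining inequality follows from $\tau_{ms}\le\tau_B$. ∎
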